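# A LINEAR RECURSION FOR THE CONTINUUM-ARMED BANDIT PROBLEM AND THE ADAPTIVE CONTROL OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the bandit problem whose arms fill a cube and whose mean reward is Hölder continuous, with any number of local maxima. Stochastic approximation has been regarded as unsuited to this problem, because Kiefer–Wolfowitz procedures are local and their annealed variants converge at logarithmic rates. We show that a two-dimensional Robbins–Monro recursion, linear in the observed rewards and followed by a fixed periodic map, attains the minimax order of the learning loss at every polynomial confidence level. It estimates neither the mean reward function nor its gradient, makes no comparisons, and uses no randomization. Other gains make the average reward converge almost surely to the global maximum of any continuous function, or give a time-invariant filter that tracks a moving global maximum. The same device removes the maximization step from the adaptive control of Markov chains. A linear temporal-difference recursion that stores three numbers per state attains the optimal exponent of the discounted learning loss. With finitely many controls it matches the regret bound of basic optimistic Q-learning, using a memory that does not depend on the number of controls.

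**Key words.** bandit problems, continuous arms, stochastic approximation, global optimization, extremum seeking, controlled Markov chains, learning loss

**AMS subject classifications.** Primary, 62L20, 93E35; Secondary, 62L05, 90C40.

## 1. Introduction.

This paper concerns recursive schemes for the bandit problem with a continuum of arms. The problem was posed by Agrawal [1], for a mean reward $m$ that is Hölder continuous with exponent $\alpha$ on an interval. He combined a kernel estimator with forced exploration and obtained a learning loss with exponent $(2\alpha+1)/(3\alpha+1)$. Kleinberg [13] lowered the exponent to $(\alpha+1)/(2\alpha+1)$ and proved it optimal. Sharper and more general results are due to Auer, Ortner, and Szepesvári [3], Kleinberg, Slivkins, and Upfal [14], and Bubeck et al. [5]. In dimension $d$ the optimal exponent is $(\alpha+d)/(2\alpha+d)$. These schemes keep a table of local estimates and compare its entries. The table can be traded for repeated passes of elimination tests [17], [33], [18].

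Before building his scheme, Agrawal considered stochastic approximation and rejected it [1, §3]. The Kiefer–Wolfowitz procedure needs derivatives and a single mode, and no rates were then known for the annealed versions of Kushner [15] and Gelfand and Mitter [9]. Later work supported this judgment. The Kiefer–Wolfowitz procedure performs well on smooth unimodal problems [6], but the rates of the annealed procedures are logarithmic [22], [31]. The globally convergent procedures of [30], [7] add a nonparametric search. The polynomial rates of [8] use exact function values. Global extremum seeking with a decreasing dither requires structural conditions on $m$ [28].

We show that the problem can nevertheless be solved by a linear stochastic approximation. Let $Y_n$ be the reward obtained from the arm $U_n$, and let $\psi$ be a fixed periodic map from the real line onto the arms. The scheme is

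$$U_n=\psi(Z_n),\qquad Z_{n+1}=Z_n-a_n(Y_n-B_n),\qquad B_{n+1}=B_n+c_n(Y_n-B_n)+b_n, \tag{1}$$

where $Z_n$ and $B_n$ are real numbers and the gains $a_n,b_n,c_n$ are deterministic. For suitable gains its learning loss is

$$O\big(n^{(\alpha+d)/(2\alpha+d)}(\log n)^{\alpha/(2\alpha+d)}\big)$$

with high probability, almost surely, and in $L^q$ (Theorem 5.1 and Corollary 5.2). No scheme of any kind has a smaller order at confidence level $1-n^{-q}$ (Theorem 5.3). The rate itself is that of [13]. What is new is that a linear recursion attains it. The scheme also tolerates unobserved plant dynamics (Corollary 5.4). Other gains give global convergence without prior knowledge (Theorem 5.5) and tracking (Theorem 5.6).

The extension to controlled Markov chains, proposed at the end of [1], follows by running one copy of (1) at each state (Theorem 6.1). The result is the temporal-difference recursion for evaluating a policy [27], with a deterministic bonus and with the control read off from the accumulated errors. It learns to act optimally although it never maximizes. The schemes with square-root regret for general finite problems that we know of, including the model-free schemes of [10], [32], [11], store at least one number for each pair of a state and a control. Ours stores three numbers for each state (Corollary 6.2).

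Section 2 formulates the problem. Section 3 proves a pathwise lower bound on $B_n$, on which all the upper bounds on the loss rest. Section 4 supplies the required bounds on moving sums of the noise. Section 5 treats the bandit problem, and §6 treats Markov chains.

## 2. The problem.

At time $n$ a control $U_n\in\mathcal U$ is chosen, and the reward $Y_n=m(U_n)+W_n$ is observed. Let $\mathcal F_n$ be the history up to and including the choice of $U_n$. We assume that for some $\sigma>0$,

$$E[\exp(sW_n)\mid\mathcal F_n]\le\exp(\sigma^2s^2/2),\qquad |s|\le 1/\sigma. \tag{2}$$

The noise condition of [1] implies (2) for all sufficiently large $\sigma$. With $m^*:=\sup m$, the total reward and the *learning loss* are

$$J_n:=\sum_{i=1}^nY_i,\qquad L_n:=\sum_{i=1}^n\big(m^*-m(U_i)\big)=nm^*-J_n+\sum_{i=1}^nW_i. \tag{3}$$

A *scan* is a measurable map $\psi:\mathbb R\to\mathcal U$ of period 1. We need regularity only on one side of one point of the scan. For $K\ge1$ and $p\ge0$, let $\mathcal G(K,p)$ be the class of 1-periodic functions $\varphi:\mathbb R\to[0,\sigma]$ for which there is a point $z^*$ such that

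$$\varphi(z)\le\sigma t\quad\text{whenever}\quad 0<t\le1,\quad z^*-t^p/K\le z\le z^*. \tag{4}$$

Our basic assumption is that $m^*-m\circ\psi\in\mathcal G(K,p)$. Throughout, $\nu:=1/(p+2)$.

*Example 1 (continuous arms).* Let $\mathcal U=[0,1]^d$, with the maximum norm. Suppose that $m^*-m(u)\le L|u-u^*|^\alpha$ for some $u^*$ and some $\alpha>0$, and take $\sigma\ge L$. The Hilbert curve $\chi:[0,1]\to\mathcal U$ is continuous and onto, and it maps each dyadic interval of length $2^{-jd}$ onto a cube of side $2^{-j}$. (See [26] for its construction and its use in global optimization.) Hence $|\chi(t)-\chi(t')|\le4|t-t'|^{1/d}$. The scan $\psi(z):=\chi(2\operatorname{dist}(z,\mathbb Z))$ therefore satisfies $|\psi(z)-\psi(z')|\le8|z-z'|^{1/d}$. The assumption holds with

$$K=8^d,\qquad p=d/\alpha,\qquad \nu=\alpha/(2\alpha+d).$$

For $d=1$ the scan is a triangular wave.

*Example 2 (finitely many arms).* Let $\mathcal U=\{0,\dots,A-1\}$ and $\psi(z):=\lfloor Az\rfloor \bmod A$. If $m^*-m\le\sigma$, the assumption holds with $K=2A$, $p=0$, and $\nu=1/2$.

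## 3. The learning scheme.

This section studies (1) along a single sample path. Put $\epsilon_n:=c_n/a_n$. We call the gains *admissible* if $0<c_n\le1$, $b_n\ge0$, and the sequences $a_n$ and $\epsilon_n$ are positive and nonincreasing. Eliminating $Y_n$ from (1) gives

$$B_{n+1}-B_n=b_n-\epsilon_n(Z_{n+1}-Z_n). \tag{5}$$

To see the idea, take constant gains, $b_n=0$, and $Z_1=-B_1/\epsilon$. Then $Z_n=-B_n/\epsilon$ for all $n$, and (1) is the Robbins–Monro procedure [24] for the scalar equation

$$B=m\big(\psi(-B/\epsilon)\big).$$

The right side runs through all values of $m$ each time $B$ changes by $\epsilon$. If $m\circ\psi$ is continuous, the *largest* root therefore lies within $\epsilon$ of $m^*$. A procedure that descends from above in small steps stops at that root. Global maximization thus becomes root finding. The varying gains serve to refine $\epsilon$ without repeating the descent.

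Several older ideas are present here. Mårtensson's universal stabilizer [19] moves along a dense curve of controllers at a speed set by the observed cost. The number $B_n$ is an evolving aspiration level in the sense of [12]. The motion of $Z_n$ resembles the stick and slip of Prandtl's model of friction [23]. Condition (P2) below is a bound on Page's cumulative sum statistic [21].

We will use summation by parts in the following form. If $\lambda_j\ge\dots\ge\lambda_k\ge0$, then

$$\sum_{i=j}^k\lambda_iy_i\le\lambda_j\max_{j\le k'\le k}\sum_{i=j}^{k'}y_i. \tag{6}$$

Fix admissible gains and times $l\le n$. Suppose that there are real numbers $\mu$, $z^*$, $W_i$, $G\ge0$, and $w_i\in(0,1]$ satisfying two conditions.

**(P1)** For $l\le i\le n$ we have $Y_i\ge\mu-G+W_i$. If $Z_i\in[z^*-w_i,z^*]+\mathbb Z$, then also $Y_i\ge\mu-\epsilon_i+W_i$.

**(P2)** For $l\le j\le k\le n$,
$$a_j\Big(G+\sum_{i=j}^k(-W_i-\epsilon_i)\Big)\le w_j.$$

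Call a time $i$ *low* if $B_i\le\mu-2\epsilon_i$. The first result shows that $Z$ is trapped during a run of low times, however long the run lasts.

**LEMMA 3.1.** *Assume* (P1) *and* (P2). *If $l\le j\le k\le n$ and the times $j,\dots,k$ are all low, then $Z_i\le Z_j+2$ for $j\le i\le k+1$.*

*Proof.* Let $\zeta$ be the point of $z^*+\mathbb Z$ in $(Z_j+1,Z_j+2]$. Suppose that $Z_{k'+1}>\zeta$ for some $k'\in[j,k]$, and take the first such $k'$. Let $j'$ be the last time in $[j,k']$ at which $Z_{j'}<\zeta-w_{j'}$. There is such a time, because $Z_j<\zeta-1$.

For $j'<i\le k'$ we have $Z_i\in[\zeta-w_i,\zeta]$. Since $i$ is low, (P1) gives $B_i-Y_i\le-W_i-\epsilon_i$. At time $j'$ it gives $B_{j'}-Y_{j'}\le G-W_{j'}-\epsilon_{j'}$. By (6) and (P2),

$$Z_{k'+1}-Z_{j'}=\sum_{i=j'}^{k'}a_i(B_i-Y_i)\le w_{j'}.$$

Thus $Z_{k'+1}<\zeta$, a contradiction. □

Write $b_{j:n}:=b_j+\dots+b_n$.

**THEOREM 3.2.** *Assume* (P1) *and* (P2). *Then*

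$$B_{n+1}\ge\min\Big\{B_l-2\epsilon_l+b_{l:n},\ \min_{l\le j\le n}\big(\mu-5\epsilon_j+b_{j:n}\big)\Big\}. \tag{7}$$

*If $c_l=1$, the first entry of the minimum may be omitted.*

*Proof.* If the times $j,\dots,n$ are all low, then (5), (6), and Lemma 3.1 give

$$B_{n+1}\ge B_j+b_{j:n}-2\epsilon_j. \tag{8}$$

This proves the theorem when $l,\dots,n$ are all low and $c_l<1$.

Otherwise, let $j$ be the last time in $[l,n]$ that is not low or has $c_j=1$. In either case $(1-c_j)B_j\ge(1-c_j)(\mu-2\epsilon_j)$. By (P1), and by (P2) with $k=j$,

$$\begin{aligned}B_{j+1}&=(1-c_j)B_j+c_jY_j+b_j\\&\ge\mu-2\epsilon_j+b_j-c_j(G-W_j-2\epsilon_j)\\&\ge\mu-2\epsilon_j+b_j-\epsilon_jw_j\ \ge\ \mu-3\epsilon_j+b_j.\end{aligned}$$

If $j=n$, we are done. If $j<n$, apply (8) from time $j+1$ and use $\epsilon_{j+1}\le\epsilon_j$. □

A lower bound on $B$ is enough to control the total reward. Indeed, with $D_k:=\mu-B_k$, the recursion gives $\mu-Y_k=(1-1/c_k)D_k+(D_{k+1}+b_k)/c_k$. When $c_1=1$, summation yields

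$$n\mu-J_n=\sum_{k=1}^n\frac{b_k}{c_k}+\sum_{k=2}^n\Big(1-\frac1{c_k}+\frac1{c_{k-1}}\Big)D_k+\frac{D_{n+1}}{c_n}. \tag{9}$$

## 4. Bounds for moving sums.

We now verify (P2) with high probability. Only Chernoff's bound is needed.

**LEMMA 4.1.** *Assume* (2). *For $j\le k$, $0<s\le1$, and $\Lambda>0$, and for either choice of sign,*

$$P\Big(\pm\sum_{i=j}^kW_i>\frac{(k-j+1)\sigma s}2+\frac{\sigma\Lambda}s\Big)\le e^{-\Lambda}.$$

*Proof.* By (2), $E\exp(\pm(s/\sigma)\sum_{i=j}^kW_i)\le\exp((k-j+1)s^2/2)$. Apply Markov's inequality. □

Given $H\ge1$ and $0<\delta<1$, put

$$c_j:=\frac H{H+j-1},\qquad\Lambda_j:=3\log\frac{e(H+j-1)}\delta,\qquad \theta_j:=4K\Lambda_jc_j,$$

$$\epsilon_j:=\sigma\max(\theta_j,\theta_j^\nu),\qquad a_j:=c_j/\epsilon_j,\qquad b_j:=5(\epsilon_j-\epsilon_{j+1}). \tag{10}$$

We call these the *standard gains* with parameters $(H,\delta)$. The bandit problem uses $H=1$, and general $H$ is needed in §6. For the analysis, put

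$$s_j:=\min(1,\theta_j)^\nu,\qquad w_j:=s_j^p/K,\qquad R_n:=\sum_{j=1}^n\epsilon_j.$$

Checking the cases $\theta_j\le1$ and $\theta_j>1$ separately shows that

$$\sigma s_j\le\epsilon_j,\qquad \epsilon_js_j^{p+1}=\sigma\theta_j. \tag{11}$$

**LEMMA 4.2.** *The standard gains are admissible, and*

$$R_n\le4\sigma(KH\Lambda_n)^\nu n^{1-\nu}+2\sigma KH\Lambda_n^2. \tag{12}$$

*Under* (2), *with probability at least $1-\delta$, the inequality in* (P2) *holds with $G=2\sigma$ for all $1\le j\le k<\infty$, and $\sum_{i=1}^nW_i\le R_n$ for all $n$.*

*Proof.* The function $y^{-1}\log(ey/\delta)$ decreases for $y\ge1$. Hence $\theta_j$ and $\epsilon_j$ are nonincreasing. So is $a_j=\min(1,\theta_j^{1-\nu})/(4\sigma K\Lambda_j)$. For $j\le n$ we have $\theta_j\le4KH\Lambda_n/j$. Inequality (12) follows from $\nu\le1/2$, $\sum_{j\le n}j^{-\nu}\le2n^{1-\nu}$, and $\sum_{j\le n}j^{-1}\le\Lambda_n/3$.

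Apply Lemma 4.1 to every pair $j\le k$ and both signs, with $s=s_k$ and $\Lambda=\Lambda_k$. The total probability of the exceptional events is at most $2\sum_kke^{-\Lambda_k}\le\delta$. Assume that none of them occurs. Since $\epsilon_i\ge\epsilon_k\ge\sigma s_k$ for $i\le k$,

$$\sum_{i=j}^k(\pm W_i-\epsilon_i)\le\frac{\sigma\Lambda_k}{s_k}-\frac{(k-j+1)\epsilon_k}2. \tag{13}$$

By (11) and $kc_k\ge1$, we have $k\epsilon_ks_k\ge4\sigma\Lambda_k$. The right side of (13) is therefore nonpositive whenever $k-j+1\ge k/2$. Taking $j=1$ gives $\sum_{i\le k}W_i\le R_k$.

In the remaining case $k<2j$. Then $\Lambda_k\le2\Lambda_j$ and $\theta_k\ge\theta_j/2$, so that $s_k\ge s_j/\sqrt2$. Thus (13) is at most $3\sigma\Lambda_j/s_j$ in all cases. Since $2\sigma\le\sigma\Lambda_j/s_j$, the left side of (P2) is at most

$$\frac{4\sigma\Lambda_jc_j}{\epsilon_js_j}=\frac{\sigma\theta_j}{K\epsilon_js_j}=w_j,$$

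where the last step uses (11). □

For the standard gains it is convenient to put $V_n:=B_n+5\epsilon_n$, which obeys

$$V_{n+1}=V_n+c_n(Y_n+5\epsilon_n-V_n). \tag{14}$$

**COROLLARY 4.3.** *Use the standard gains. Suppose that for some $\varphi\in\mathcal G(K,p)$,*

$$Y_i\ge\mu-\varphi(Z_i)+W_i,\qquad1\le i\le n,$$

*and that* (P2) *holds on $[1,n]$ with $G=\sigma$. Then $V_{n+1}\ge\mu$, whatever the values of $Z_1$ and $B_1$.*

*Proof.* Condition (P1) follows from (4) with $t=s_i$ and from (11). Since $c_1=1$ and $b_{j:n}=5(\epsilon_j-\epsilon_{n+1})$, Theorem 3.2 gives $B_{n+1}\ge\mu-5\epsilon_{n+1}$. □

## 5. The adaptive control scheme.

We now bound the learning loss of (1). The first theorem requires no knowledge of the horizon.

**THEOREM 5.1.** *Assume* (2), *and suppose that $m\circ\psi\ge\mu-\varphi$ for some $\varphi\in\mathcal G(K,p)$. Run* (1) *with the standard gains with parameters $(1,\delta)$. With probability at least $1-\delta$, for all $n\ge1$,*

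$$n\mu-J_n\le5R_n\qquad\text{and}\qquad L_n\le n(m^*-\mu)+6R_n.$$

*In particular, if $m^*-m\circ\psi\in\mathcal G(K,p)$, then on this event*

$$L_n\le24\sigma(K\Lambda_n)^\nu n^{1-\nu}+12\sigma K\Lambda_n^2,\qquad\Lambda_n=3\log(en/\delta). \tag{15}$$

*Proof.* On the event of Lemma 4.2, Corollary 4.3 gives $V_{n+1}\ge\mu$ for all $n$. Since $c_n=1/n$, equation (14) gives $nV_{n+1}=J_n+5R_n$. This proves the first inequality. The others follow from (3), Lemma 4.2, and (12). □

*Remark.* If the noise sequence does not depend on the controls, the event of Lemma 4.2 does not involve $m$. Then (15) holds for all $m$ in the class simultaneously, as do the estimation bounds of [1, §3].

*Remark.* If the horizon $n$ is known, the Hilbert curve may be replaced by a straight line. Let $M\ge2$ be an integer, $\omega:=(1,M,\dots,M^{d-1})$, and $\psi(z):=z\omega\bmod1$. The controls themselves then obey

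$$U_{i+1}=U_i-a_i(Y_i-B_i)\,\omega\pmod1.$$

The first base-$M$ digit of the $j$th coordinate of $\psi(z)$ is the $j$th digit of $z$. Hence some interval of length $M^{-d}$ is mapped to within $1/M$ of $u^*$. Theorem 5.1 applies with $\mu=m^*-LM^{-\alpha}$, $K=2M^d$, and $p=0$. Taking $M$ of order $(n/\Lambda_n)^{1/(2\alpha+d)}$ gives the same leading order as (15) does in Example 1.

**COROLLARY 5.2.** *In the setting of Example 1, fix $q\ge1$. At time $2^i$, $i\ge0$, restart the standard gains with parameters $(1,2^{-q(i+1)})$. Then*

$$L_n=O\big(n^{(\alpha+d)/(2\alpha+d)}(\log n)^{\alpha/(2\alpha+d)}\big)\quad\text{a.s. and in }L^q.$$

*Proof.* By (15), the loss in the $i$th period is at most $C2^{i(1-\nu)}(i+1)^\nu$, except on an event of probability at most $2^{-q(i+1)}$. By the Borel–Cantelli lemma, only finitely many of these events occur. The loss in the period never exceeds $\sigma2^i$, so the exceptional event adds at most $\sigma$ to its $L^q$ norm. Now sum over $i\le\log_2n$. □

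Restarting changes only the deterministic gains, so this scheme is still of the form (1). The next theorem shows that the order of (15) with $\delta=n^{-q}$, including the logarithm, cannot be improved. It is a standard two-point argument (compare [16, Chap. 17]), included for completeness.

**THEOREM 5.3.** *Let $\mathcal U=[0,1]^d$, $0<\alpha\le1$, and $L,q>0$, and let the $W_n$ be independent $N(0,\sigma^2)$ variables. There is $\kappa>0$ with the following property. For all large $n$ and every adaptive control scheme, some $m$ with $|m(u)-m(u')|\le L|u-u'|^\alpha$ satisfies*

$$P\big(L_n\ge\kappa\, n^{(\alpha+d)/(2\alpha+d)}(\log n)^{\alpha/(2\alpha+d)}\big)>n^{-q}.$$

*Proof.* Let $M:=\lceil(2nL^2/(q\sigma^2\log n))^{1/(2\alpha+d)}\rceil$, which is at least 2 for large $n$. For each of the $M^d$ open grid cubes $Q$ of side $1/M$, put $g_Q(u):=L\operatorname{dist}(u,\mathbb R^d\setminus Q)^\alpha$. Its maximum is $\eta:=L(2M)^{-\alpha}$.

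Fix a cube $Q_0$ and let $m_0:=g_{Q_0}/2$. Under $m_0$, some other cube $Q$ is played at most $2n/M^d$ times in expectation. Let $m_1:=\max(m_0,g_Q)$. Both functions satisfy the Hölder condition. The relative entropy of the corresponding laws satisfies

$$\mathrm{KL}(P_0,P_1)\le\frac{n\eta^2}{\sigma^2M^d}\le\frac q2\log n.$$

Let $F$ be the event that $Q_0$ is played at most $n/2$ times. The Bretagnolle–Huber inequality [16, Thm. 14.2] states that $P_0(F)+P_1(F^c)\ge\frac12\exp(-\mathrm{KL}(P_0,P_1))$. We have $L_n\ge n\eta/4$ on $F$ under $m_0$, and on $F^c$ under $m_1$. For one of the two functions, this loss therefore has probability at least $n^{-q/2}/4$, which exceeds $n^{-q}$ for large $n$. □

Since the noise enters only through its moving sums, the rewards may come from a dynamical plant. Let $X_n$ be an *unobserved* controlled Markov chain on an arbitrary state space, with kernel $P(\cdot\mid x,u)$ and $u\in[0,1]^d$. Let $Y_n=r(U_n,X_n)$. This is the setting of extremum seeking. Write $\|\cdot\|$ for the total variation distance, defined as a supremum over events.

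**COROLLARY 5.4.** *Suppose that for some control $u^*$ and some number $\mu$ the Poisson equation*

$$\mu+h(x)=r(u^*,x)+\int h\,dP(\cdot\mid x,u^*)$$

*has a solution with $\sup h-\inf h\le D$. Suppose also that for all $x$ and $u$,*

$$|r(u,x)-r(u^*,x)|+\|P(\cdot\mid x,u)-P(\cdot\mid x,u^*)\|\le L|u-u^*|^\alpha.$$

*Run the scheme of Theorem 5.1 with the scan and constants of Example 1 and with $\sigma=(1+D)\max(1,L)$. With probability at least $1-\delta$, $n\mu-J_n\le5R_n$ for all $n$.*

*Proof.* Put $\xi_i:=h(X_{i+1})-\int h\,dP(\cdot\mid X_i,U_i)$. By Hoeffding's lemma, the $\xi_i$ satisfy (2) for the filtration that includes the states. The hypotheses give $Y_i\ge\mu-\varphi(Z_i)+W_i$, where

$$\varphi(z):=\sigma|\psi(z)-u^*|^\alpha,\qquad W_i:=\xi_i+h(X_i)-h(X_{i+1}).$$

The moving sums of $W$ and of $\xi$ differ by at most $\sigma$. Hence (P2) for $\xi$ with $G=2\sigma$ implies (P2) for $W$ with $G=\sigma$. Conclude as in Theorem 5.1. □

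Our next choice of gains recovers from any initial behavior of the noise. It needs no restarts and no knowledge of $\sigma$ or $K$. It is the counterpart of the convergence theorems for annealing.

**THEOREM 5.5.** *Assume* (2). *Fix $0<\lambda<1/3$ and run* (1), *from any initial values, with*

$$a_n=n^{2\lambda-1},\qquad c_n=n^{\lambda-1},\qquad b_n=1/n.$$

(i) *If $m$ is continuous on $[0,1]^d$ and $\psi$ is the scan of Example 1, then $J_n/n\to m^*$ and $L_n/n\to0$ a.s.*

(ii) *If $m^*-m\circ\psi\in\mathcal G(K,p)$ and $\lambda<1/(p+3)$, then $L_n=O(n^{1-\lambda})$ a.s.*

*Proof.* The gains are admissible, with $\epsilon_n=n^{-\lambda}$. Apply Lemma 4.1 with $s=\epsilon_k/\sigma$ and $\Lambda=3\log k$. By the Borel–Cantelli lemma, a.s. for all large $k$ and all $j\le k$,

$$\sum_{i=j}^k(\pm W_i-\epsilon_i)\le3\sigma^2k^\lambda\log k-\tfrac12(k-j+1)k^{-\lambda}.$$

The right side is negative if $k$ is large and $k\ge2j$. It follows that $|\sum_{i\le n}W_i|=O(n^{1-\lambda})$. It also follows that, for any fixed $G$, the left side of (P2) is at most $Cj^{3\lambda-1}\log j$ for all large $j$ and all $k\ge j$.

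In case (i), take $\mu=m^*-\eta$ with $\eta>0$. Let $w_j$ be the constant length of an interval on which $m\circ\psi\ge\mu$. In case (ii), take $\mu=m^*$ and $w_j=(\epsilon_j/\sigma)^p/K$ for large $j$. In both cases (P1) and (P2) hold from some random time $l$ onward, with $G=m^*-\inf m$.

Increase $l$ so that $b_i\ge5(\epsilon_i-\epsilon_{i+1})$ for $i\ge l$. Since $\sum b_i=\infty$, the first entry in (7) tends to infinity. Hence $\mu-B_n\le5\epsilon_n$ for all large $n$. The coefficients in the second sum of (9) lie in $[0,1]$, so $n\mu-J_n\le C'n^{1-\lambda}$ for a finite random $C'$. Together with (3), this proves (ii). Letting $\eta\to0$ along a sequence proves (i). □

*Remark.* For $d=1$ we have $1-1/(p+3)=(2\alpha+1)/(3\alpha+1)$. Thus (ii) recovers the almost sure exponent of [1, Cor. 5.2].

Finally we consider constant gains. By (5), the scheme then reduces to $U_n=\psi((bn-B_n)/\epsilon+\text{const})$, where $B_n$ is an exponentially weighted average of the numbers $Y_i+b/c$. Let the mean reward at time $n$ be $m_n$, with supremum $m_n^*$. Its maximizer may jump from one peak to another.

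**THEOREM 5.6.** *Assume* (2). *Suppose that $m_n^*-m_n\circ\psi\in\mathcal G(K,p)$ and $\sup|m_{n+1}-m_n|\le\sigma v$ for all $n$. Let $N\ge1/v$ and $\Lambda:=3\log(eN/\delta)$, and suppose that $t:=(K\Lambda v)^{1/(p+3)}\le1$. Run* (1) *with*

$$\epsilon=\sigma t,\qquad c=v/(2t),\qquad a=c/\epsilon,\qquad b=3\sigma v,$$

*starting from $B_1\in[m_1^*,m_1^*+\sigma]$. With probability at least $1-\delta$,*

$$\frac1N\sum_{n=1}^N(m_n^*-Y_n)\le43\,\sigma(K\Lambda v)^{1/(p+3)}.$$

*Proof.* Since $v\le t$, the gains are admissible. By Lemma 4.1 with $s=t$, with probability at least $1-\delta$ all the sums in (P2) up to time $N$ are at most $\sigma\Lambda/t$. Then (P2) holds with $G=\sigma$ and $w=t^p/K$, because

$$a(\sigma+\sigma\Lambda/t)\le v\Lambda/t^3=t^p/K.$$

Let $\tau:=\lceil t/v\rceil$, so that $\epsilon\le\sigma v\tau\le2\epsilon$, and put $D_n:=m_n^*-B_n$. On an interval of $k\le\tau$ steps starting at time $l$, (P1) holds with $\mu=m_l^*-2\epsilon$ and with the point $z^*$ belonging to $m_l$. Theorem 3.2 and $m^*_{l+k}\le m_l^*+\sigma vk$ give

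$$D_{l+k}\le\max\{D_l+2\epsilon-2\sigma vk,\ 9\epsilon\}.$$

Since $D_1\le0$, induction gives $D_n\le9\epsilon$ at the times $1,1+\tau,1+2\tau,\dots$, and hence $D_n\le11\epsilon$ for all $n\le N+1$. In particular, $B_1-B_{N+1}\le12\sigma+\sigma vN$. Summing the recursion for $B$, we obtain

$$\sum_{n=1}^N(m_n^*-Y_n)=\sum_{n=1}^ND_n+\frac{Nb+B_1-B_{N+1}}c\le19\epsilon N+\frac{24\epsilon}v\le43\epsilon N.\qquad\square$$

*Remark.* The powers $v^{1/3}$ for finitely many arms and $v^{1/4}$ for Lipschitz rewards on an interval are those obtained with table-based schemes in [4] and [20].

## 6. Controlled Markov chains.

We now let the controller observe a state $X_n$ in a set of $S$ elements. Given the past and $(X_n,U_n)=(x,u)$, the pair $(Y_n,X_{n+1})$ has an unknown law depending only on $(x,u)$, and $0\le Y_n\le1$. Each state has a known discount factor $\gamma(x)\in[0,1-1/H]$. No recurrence assumption is made.

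The optimal value $V^*$ takes values in $[0,H]$. It and the *discrepancy* $\Phi$ are given by

$$Q^*(x,u):=E[Y_n+\gamma(x)V^*(X_{n+1})\mid x,u],\qquad V^*(x)=\sup_uQ^*(x,u),\qquad\Phi:=V^*-Q^*.$$

The discrepancy is the usual measure of performance in discounted adaptive control [25]. The learning loss is $L_n:=\sum_{i\le n}\Phi(X_i,U_i)$. For $S=1$ it agrees with (3).

Let $\sigma\ge1+\max V^*-\min V^*$. We assume that

$$\Phi(x,\psi(\cdot))\in\mathcal G(K,p)\quad\text{for every }x. \tag{16}$$

With $A$ controls, this always holds with $K=2A$ and $p=0$. For $\mathcal U=[0,1]^d$, suppose that changing $u$ to $u'$ changes the mean reward and the transition law (in total variation) by at most $L|u-u'|^\alpha$ in total. We then say that the data are *Hölder*. In that case (16) holds with the constants of Example 1, once $\sigma$ is multiplied by $\max(1,L)$.

The scheme uses the standard gains with parameters $(H,\delta/(S+1))$. Each state $x$ stores a visit count, a number $V(x)$ initially equal to $H$, and a number $Z(x)$ with any initial value. If time $n$ is the $j$th visit to $x$, we apply $U_n=\psi(Z(x))$ and set

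$$\begin{gathered}\Delta_n:=Y_n+\gamma(x)V(X_{n+1})+5\epsilon_j-V(x),\\ V(x)\leftarrow V(x)+c_j\Delta_n,\qquad Z(x)\leftarrow Z(x)-a_j\Delta_n.\end{gathered} \tag{17}$$

Step sizes of order $H/(H+j)$, and the cancellation they produce in the second half of the following proof, come from Jin et al. [10]; see also [29]. Pairing a value estimate with a separate bandit scheme at each state is the idea of V-learning [11].

**THEOREM 6.1.** *Assume* (16). *With probability at least $1-\delta$, the scheme* (17) *satisfies, for all $n\ge1$,*

$$L_n\le24\sigma(SKH\Lambda_n)^\nu n^{1-\nu}+27\sigma SKH^2\Lambda_n^2. \tag{18}$$

*Proof.* Put $\xi_i:=Y_i+\gamma(X_i)V^*(X_{i+1})-Q^*(X_i,U_i)$. Given $\mathcal F_i$, this variable has mean zero and lies in an interval of length $\sigma$. It therefore satisfies (2). The visits to a state are stopping times, so the subsequence of the $\xi_i$ at the visits to any one state also satisfies (2). (Extend it by zeros if it is finite.) We work on the event that the conclusions of Lemma 4.2 hold for the whole sequence and for all $S$ subsequences.

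Let $V_i$ be the vector $V$ just before the update at time $i$. We first show by induction that $V_i\ge V^*$. This holds for $i=1$. Suppose it holds for all $i\le n$, and let $x=X_n$. Along the visits to $x$, the pair $(Z(x),V(x))$ follows (1) and (14), with $Y_i+\gamma(x)V_i(X_{i+1})$ in the role of the reward. At each such visit $i\le n$,

$$Y_i+\gamma(x)V_i(X_{i+1})\ge V^*(x)-\Phi(x,U_i)+\xi_i.$$

Corollary 4.3, with $\mu=V^*(x)$, gives $V_{n+1}(x)\ge V^*(x)$. The other coordinates do not change, which completes the induction.

Each update is a convex combination, so we also have $V_i\le M:=H(1+5\epsilon_1)$. Since $\epsilon_1=4\sigma K\Lambda_1$, we have $M\le21\sigma KH\Lambda_n$. Put $e_i:=V_i-V^*$, so that $0\le e_i\le M$. Let $T:=\sum_{i\le n}e_i(X_i)$, and let $j(i)$ be the number of visits to $X_i$ up to and including time $i$. By (17),

$$\Phi(X_i,U_i)-\xi_i=-\Delta_i+5\epsilon_{j(i)}-e_i(X_i)+\gamma(X_i)e_i(X_{i+1}). \tag{19}$$

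We sum the first and last terms on the right separately.

Let $e^{(j)}$ be the value of $e(x)$ after $j-1$ visits to $x$. At the $j$th visit, $-\Delta=(e^{(j)}-e^{(j+1)})/c_j$. We have $c_1=1$, $1/c_j-1/c_{j-1}=1/H$, and $e^{(1)}\le H$. Summing by parts at each state therefore gives

$$-\sum_{i=1}^n\Delta_i\le SH+T/H.$$

Next, $\Delta_i\ge-M$, so $e_i\le e_{i+1}+Mc_{j(i)}$ in every coordinate. Since $\sum_{i\le n}c_{j(i)}\le SH\Lambda_n/3$,

$$\sum_{i=1}^n\gamma(X_i)e_i(X_{i+1})\le(1-1/H)T+M+MSH\Lambda_n/3.$$

When we sum (19), the terms in $T$ cancel. If $n_x$ is the number of visits to $x$ up to time $n$, we obtain

$$\sum_{i=1}^n\big(\Phi(X_i,U_i)-\xi_i\big)\le5\sum_xR_{n_x}+SH+M+MSH\Lambda_n/3. \tag{20}$$

Finally use $\sum_{i\le n}\xi_i\le R_n$, inequality (12), and $\sum_xn_x^{1-\nu}\le S^\nu n^{1-\nu}$. □

The exponent $1-\nu$ equals $1/2$ for finitely many controls and $(\alpha+d)/(2\alpha+d)$ for Hölder data with $\alpha\le1$. Both exponents are optimal already when $S=1$ [16], [13], [14].

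Consider next an undiscounted episodic problem with $H\ge2$ stages, $S_0$ states per stage, $A$ controls, and a fixed initial law. Its discrepancies are defined by the finite-horizon optimality equations. Over complete episodes, the expectation of their sum is the usual expected regret.

**COROLLARY 6.2.** *For the episodic problem there is a scheme of the form* (17), *storing $3S_0H$ numbers, such that with probability at least $1-\delta$, for all $n$, the sum of the discrepancies over the first $n$ steps is at most*

$$C\sqrt{H^4S_0An\Lambda_n}+CS_0AH^4\Lambda_n^2,$$

*where $C$ is an absolute constant.*

*Proof.* Include the stage in the state, so that $S=S_0H$. Let the discount factor be $\gamma:=1-1/H$ at stages $1,\dots,H-1$, and $0$ at stage $H$. Multiply the reward at stage $h$ by $\gamma^{H-h}\in[1/e,1]$. By backward induction, the optimal values and discrepancies at stage $h$ are the original ones multiplied by $\gamma^{H-h}$. Apply Theorem 6.1 with $\sigma=H+1$, $K=2A$, and $p=0$. □

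The leading term is that of Q-learning with Hoeffding bonuses [10], which stores a table of $S_0AH$ entries. We close with the average-reward criterion.

**COROLLARY 6.3.** *Suppose that the data are Hölder and that the equation*

$$g+h(x)=\sup_uE[Y_n+h(X_{n+1})\mid x,u]$$

*has a solution with $\max h-\min h\le D$. Given $n\ge2$, run* (17) *with $H=n^{\alpha/(3\alpha+d)}$, $\gamma(x)\equiv1-1/H$, $\sigma=(1+2D)\max(1,L)$, and $\delta=1/n$. With probability at least $1-1/n$,*

$$ng-J_n\le Cn^{(2\alpha+d)/(3\alpha+d)}\log^2n,$$

*where $C$ depends only on $S,d,\alpha,L$, and $D$.*

*Proof.* The functions $Hg+h-\min h$ and $Hg+h-\max h$ are a supersolution and a subsolution of the discounted optimality equation. Hence $|V^*-Hg|\le D$, which justifies the choice of $\sigma$. The left side of (20) equals

$$V^*(X_1)-V^*(X_{n+1})+\frac1H\sum_{i=1}^nV^*(X_{i+1})-J_n,$$

and is therefore at least $ng-J_n-2D-nD/H$. It is at most the right side of (18). Substituting the value of $H$ gives the result. □

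## 7. Concluding remarks.

The learning task in the continuum-armed bandit problem is infinite dimensional, but a controller with the optimal rate need not represent the unknown function at all. Two real numbers, updated linearly, are enough. The periodic scan turns the global maximum into the largest root of an equation, and the recursion is kept from falling far below that root. This argument uses only lower bounds on the rewards. That is why it extends to plant dynamics, to drift, and to the changing targets of dynamic programming.

The results have limits. In expectation, a nonlinear scheme such as that of [2], applied on a grid, avoids the logarithmic factor in Corollary 5.2. We do not know whether a linear recursion can do so. The dependence on $H$ in Corollary 6.2 is weaker than the best obtained with tables [32]. The exponent in Corollary 6.3 is that of the forcing scheme of [1], and we do not claim that it is optimal. It remains open whether a bounded number of registers per state suffices for the exponent $(\alpha+d)/(2\alpha+d)$ under the assumptions of that corollary.
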